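# The Price of Qubit-Independent Depth in Estimating the Quantum Hockey-Stick Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hockey-stick divergence of two low-rank states can be estimated from a number of copies that does not depend on the qubit number $n$. The known circuits couple all $n$ qubits, typically through a shared control. In the SWAP test this coupling can be removed for free. We show that for the divergence, removing it has an exponential cost. At rank $r$ and precision $\varepsilon\ge1/r$, the $n$-independent copy complexity of circuits with $n$-independent depth and $o(n)$ ancillas is $\exp[\Theta((r/\varepsilon^2)^{1/3}\ln r)]$, whereas $O(r^2/\varepsilon^2)$ copies suffice without restrictions. The same law holds for local operations and classical communication between the qubit positions. The reason is that such measurements can detect only commuting permutations of the copies. Finally, we show that $O(n)$ ancillas remove the obstruction: every unitarily invariant measurement can be performed on a chain in depth independent of $n$, without feed-forward.

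## I. Introduction

The quantum hockey-stick divergence $E_t(\rho\|\sigma)=\mathrm{Tr}(\rho-t\sigma)_+$ extends the trace distance, which is the case $t=1$. It arose in converse bounds for channel coding [1], and it is the quantity evaluated in an audit of quantum differential privacy [2]. Liu and Shi [3] recently proposed to estimate a regularized version of it by a regularized Monte-Carlo method on shallow circuits (RMSC). They emphasize that its sample count and its depth are both *$n$-free*, that is, independent of the number of qubits.

Their depth counts a controlled partial swap of two $n$-qubit registers as one layer. This operation ties all $n$ positions to one control qubit, so it has depth $\Omega(\log n)$ in two-qubit gates. They leave implementation at large $n$ open. In the SWAP test the shared control is unnecessary, because each position can be measured separately and the outcomes multiplied. The same holds for higher moments $\mathrm{Tr}\rho^j$ [4,5]. One may hope for a similar simplification of RMSC.

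Existing results do not decide this. Unrestricted measurements need $O(r^2/\varepsilon^2)$ copies at rank $r$ [6], and the optimal rate is known for $t=1$ [7,8], but these estimators act on whole registers. Single multivariate traces can be estimated in constant depth using ancillas and feed-forward [9]. Exponential lower bounds are known when few copies are measured jointly [10,11], or when individual copies are read out by shallow circuits [12]. They do not cover a shallow circuit that holds enough copies to solve the problem. We therefore ask: *How many copies are needed to estimate the divergence when the depth, counted in two-qubit gates, must not grow with $n$?*

We show that the answer depends on the number of ancillas. With $o(n)$ ancillas it is exponential, and Theorem 1 determines the exponent up to a constant factor, in both rank and precision. The lower bound rests on an uncertainty relation for permutations of the copies (Theorem 2). With $O(n)$ ancillas, Theorem 3 recovers the unrestricted copy complexity. Together they give the optimal trade-off between depth and ancillas on a chain.

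Section II defines the model, Section III states the results, Section IV compares them with earlier approaches, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

*Notation.* The threshold $t\ge1$ is fixed. Constants $c,C>0$ depend only on $t$ unless stated otherwise. Put $d=2^n$, $H=\rho-t\sigma$, $S=\rho+t\sigma$ and $w=2\sqrt\eta$. The divergence and its regularization [3] are
$$E_t=\tfrac12\big(1-t+\|H\|_1\big),\qquad E_t^{(\eta)}=\tfrac12\big(1-t+\mathrm{Tr}[H\,\mathrm{erf}(H/w)]\big).$$
A pair has *rank $r$* if both states have rank at most $r$. Each eigenvalue $\lambda$ of $H$ contributes $\frac12|\lambda|\,\mathrm{erfc}(|\lambda|/w)\le w/4$ to the difference, so for such pairs
$$0\le E_t-E_t^{(\eta)}\le rw/2.\tag{1}$$

*Protocols.* A protocol works in rounds. Each round measures at most $k$ fresh copies, in any combination of $\rho$ and $\sigma$, and keeps only the classical outcome. Rounds may depend on earlier outcomes. We write $N$ for the total number of copies, and require additive error at most $\varepsilon$ with probability at least $2/3$.

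*Sites and circuits.* Site $i$ consists of the $i$th qubit of every copy in the round, together with any ancillas placed there. A permutation $\pi\in S_k$ of the copies acts as a tensor product over the sites. A *circuit* appends $a$ ancillas in $|0\rangle$, applies a unitary $U$ made of $D\ge1$ layers of two-qubit gates, and measures every qubit in the computational basis. On a *chain*, gates act within a site or between consecutive sites. A measurement is *transversal* if each site is measured in its own orthonormal basis, without ancillas.

*Split measurements.* A measurement is *$m$-split* if it has one of two forms.

- **(a)** The sites are partitioned into $m$ groups, and every POVM element is a tensor product over the groups.
- **(b)** It is a circuit, and there is a graph on the sites with the following properties. Conjugation by $U$ or $U^\dagger$ spreads an operator on a site only to the neighbors of that site. The graph contains $m$ disjoint balls of radius 6 that hold no ancilla.

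Form (a), with $m=n$, includes local operations and classical communication (LOCC) between the sites. Every circuit has form (b), with
$$m\ge\Big\lfloor\frac{n}{12D+1}\Big\rfloor-a\ \ \text{on a chain},\qquad m\ge\frac{n}{[(k+1)2^{D+1}]^{12}}-a\ \ \text{in general}.\tag{2}$$
For the first bound, join sites at distance at most $D$. For the second, place the $a\le n$ ancillas on distinct sites and join sites connected by a light cone. A ball of radius 1 then has at most $(k+1)2^{D+1}$ sites, and disjoint balls can be chosen greedily. Each ancilla spoils at most one ball.

## III. Algorithm and main theorems

**Theorem 1 (copy complexity).** *There are constants $c,C,\varepsilon_0>0$ such that the following holds for $1/r\le\varepsilon\le\varepsilon_0$, with*
$$\Lambda=(r/\varepsilon^2)^{1/3}\ln r.$$

*(i) For every $n$, a nonadaptive transversal protocol estimates $E_t$ on pairs of rank $r$ with $k\le C(r/\varepsilon^2)^{1/3}$ and $N\le e^{C\Lambda}$.*

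*(ii) Let $r\le2^{n/2}$ and $m\ge Ck\ln(2k)$. Every protocol for this task whose rounds are all $m$-split needs*
$$N\ge\exp\big(c\min\{\Lambda,m\}\big).$$

We first describe the estimator of part (i).

*Step 1: determinant representation.* Define
$$\mu_{ij}=\frac1{(i+j)!}\sum_{\pi\in S_{i+j}}\mathrm{sgn}(\pi)\,\mathrm{Tr}\big[\pi\,(\rho^{\otimes i}\otimes\sigma^{\otimes j})\big].$$
Expanding a determinant in exterior powers gives
$$\Delta(\alpha,\beta):=\det(I+\alpha\rho+\beta t\sigma)=\sum_{i,j\ge0}\binom{i+j}{i}\alpha^i(\beta t)^j\mu_{ij}.\tag{3}$$

*Step 2: Monte-Carlo sampling of permutations.* Draw $\pi$ uniformly and measure each site in an eigenbasis of its factor of $\pi$, as in [4,5]. Multiply $\mathrm{sgn}(\pi)$ by the $n$ observed eigenvalues. The result has modulus one and mean $\mu_{ij}$.

*Step 3: classical inversion.* Report the divergence of any pair that fits the data.

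> **Algorithm 1.** Transversal estimation at order $L$.
> 1. For all $1\le i+j\le L$, average $O(L^{2L}\ln L)$ runs of Step 2 to obtain $\hat\mu_{ij}$.
> 2. Find a pair of rank $r$ whose coefficients are all within $L^{-L}$ of the $\hat\mu_{ij}$. If there is none, output 0.
> 3. Output the divergence of that pair.

The next two lemmas determine the order $L$ that is required.

**Lemma 1 (stability).** *Let $L\ge100(1+t)$. Suppose two pairs, unprimed and primed, satisfy $|\mu_{ij}-\mu'_{ij}|\le2L^{-L}$ for $i+j\le L$. If both have rank $r$, then*
$$|E_t-E_t'|\le C\sqrt{r/L^3}.$$
*For arbitrary ranks and every $\delta>0$, their regularized divergences differ by at most $\delta+C_\delta(wL^3)^{-1/2}$.*

**Lemma 2 (hard pairs).** *If $CL\le r\le L^3$, there are pairs $(\rho_0,\sigma_0)$ and $(\rho_1,\sigma_1)$ of diagonal states, of rank $r$ and dimension at most $2r$, such that:*

- *all eigenvalues are at most $C/L$;*
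- *$\mathrm{Tr}\rho_0^i\sigma_0^j=\mathrm{Tr}\rho_1^i\sigma_1^j$ for $1\le i+j\le L$;*
- *their divergences differ by at least $c\sqrt{r/L^3}$.*

Any single permutation has almost the same expectation on the two hard pairs. An unrestricted measurement still separates them, because it can combine many noncommuting permutations coherently. Split measurements cannot do this. For a POVM $\{M_x\}$ on $k$ copies, put
$$q_x=d^{-k}\,\mathrm{Tr}M_x,\qquad F_x(\pi)=\mathrm{Tr}(M_x\pi)/\mathrm{Tr}M_x.$$
Then $q$ is a probability distribution, and $|F_x(\pi)|\le1$ measures how much the outcome $x$ reveals about $\pi$.

**Theorem 2 (only commuting permutations are visible).** *For every $m$-split measurement and all $\pi,\tau\in S_k$ with $\pi\tau\ne\tau\pi$,*
$$\sum_xq_x\,|F_x(\pi)F_x(\tau)|\le e^{-m/192}.$$

The bound does not depend on $k$. In form (b), it allows arbitrary gates and ancillas far from the $m$ balls.

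Call a family of protocols, one for each $n$, *$n$-free* if $N$ and $D$ are bounded independently of $n$.

**Corollary 1 (few ancillas).** *Among $n$-free families with $o(n)$ ancillas per round, the least number of copies is*

- *$\exp[\Theta(\Lambda)]$ for $E_t$ on pairs of rank $r$, when $1/r\le\varepsilon\le\varepsilon_0$;*
- *$\exp[\Theta(\eta^{-1/6}\ln(1/\eta))]$ for $E_t^{(\eta)}$ on arbitrary pairs, as $\eta\to0$ at fixed $\varepsilon\le\varepsilon_0/2$.*

*The same holds for LOCC protocols with $N$ independent of $n$.*

So no redesign of RMSC can keep a single ancilla, a copy count polynomial in $1/\eta$, and $n$-free two-qubit depth. The next theorem shows that the restriction on ancillas is necessary.

**Theorem 3 (invariant measurements in $n$-free depth).** *Consider a measurement on $k$ copies, with finitely many outcomes, whose POVM elements are linear combinations of permutations. For every $\delta>0$, a circuit on a chain followed by classical post-processing reproduces it within total variation $\delta$ on every input. The depth and the number of ancillas per site depend only on $k$, $\delta$ and the number of outcomes.*

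*Suppose the measurement is given by $s$ gates, each a controlled swap of two copies or a two-qubit gate on control qubits. Then the depth is polynomial in $k$, $s$ and $\ln(1/\delta)$, and the number of ancillas per site is at most exponential in this polynomial.*

By Schur–Weyl duality this covers every unitarily invariant measurement, including weak Schur sampling. The sites interact only once, to share entanglement with their neighbors before the data are touched.

**Corollary 2 (many ancillas).** *With a number of ancillas per site that is independent of $n$, an $n$-free family estimates $E_t$ on pairs of rank $r$ from $O(r^2/\varepsilon^2)$ copies. Another estimates $E_t^{(\eta)}$ on arbitrary pairs with both $N$ and $D$ polynomial in $1/\eta$ and $1/\varepsilon$.*

**Corollary 3 (depth versus ancillas).** *Fix $r$ and $\varepsilon$ as in Theorem 1, and a budget $Cr^2/\varepsilon^2\le N<e^{c\Lambda}$. There is $a_0$ such that, for $a_0\le a\le n$, the least depth needed to estimate $E_t$ on a chain is $\Theta(n/a)$. With arbitrary connectivity it is $\Omega(\ln(n/a))$. Here $a_0$ and the implied constants depend on $r$, $\varepsilon$ and $N$.*

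## IV. Comparison and performance

*Comparison.* Table I lists the costs for pairs of rank $r$, with depth counted in two-qubit gates.

**Table I.** Resources for estimating $E_t$.

| Method | Ancillas | Depth as $n$ grows | Copies |
|---|---|---|---|
| RMSC [3] | $O(1)$ | $\Omega(\log n)$ | $\mathrm{poly}(r/\varepsilon)$ |
| Dimension reduction [6] | unrestricted | unrestricted | $O(r^2/\varepsilon^2)$ |
| Corollary 1, circuits | $o(n)$ | $n$-free | $\exp\Theta(\Lambda)$ |
| Corollary 1, LOCC | local to sites | unrestricted within sites | $\exp\Theta(\Lambda)$ |
| Corollary 2 | $O(n)$ at fixed $r,\varepsilon$ | $n$-free | $O(r^2/\varepsilon^2)$ |

*A separation at polynomial size.* Theorem 1 also applies when $r$ grows with $n$. On a chain, fix $\varepsilon\le\varepsilon_0$ and take $r=\lceil n^{1/10}\rceil$, $D,a\le n^{1/4}$ and $k\le n^{1/2}$. Then $N\ge\exp(\Omega(n^{1/30}\ln n))$, although one unrestricted round on $O(n^{1/5})$ copies suffices. The hardness therefore comes from spatial locality, not from a shortage of jointly measured copies.

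*Origin of the tools.* Moment matching is a standard method for nonsmooth functionals [13]. The reduction from adaptive rounds to independent rounds follows [10,11], and [11] also uses moment-matched spectra. The first stage of Theorem 3 combines generalized phase estimation [14] with the preparation of GHZ-type states by local measurements [15]. Its second stage adapts Speelman's garden-hose correction of $T$ gates [16] from two parties to a chain, with a cost per site that does not grow with the number of parties.

## V. Conclusion

We have determined the cost of estimating the hockey-stick divergence in depth independent of the qubit number. With $o(n)$ ancillas the number of copies is exponential, and random permutation tests are optimal up to a constant in the exponent. With $O(n)$ ancillas, nearest-neighbor circuits match unrestricted measurements in copy count.

The results concern noiseless circuits, and we make no claim about the classical running time of Algorithm 1. Two questions remain open. Does the lower bound persist when one round may hold more than $n$ copies? Can Theorem 3 be achieved with polynomially many ancillas per site? Its first stage shows that this is possible if one site may wait for a classical message.

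## Appendix: Detailed Proofs

### 1. Auxiliary lemmas

We use two published results.

**Lemma 3 (equal-weight quadrature).** *Let $W\ge\ell$ be an integrable function on $[-\pi,\pi]$, with $\ell$ and $J=\int W$ positive integers. There are $\theta_1,\dots,\theta_J$ with $\sum_ip(\theta_i)=\int pW$ for all trigonometric polynomials $p$ of degree at most $\ell$.*

This follows from Kane's theorem [17], as stated in [18, Proposition 2.1]. That theorem gives a quadrature with $J$ equal weights whenever $J>\frac12(\int W)\sup_p\int|p'|/\int pW$, where $p$ ranges over nonzero nonnegative trigonometric polynomials of degree at most $\ell$. Bernstein's inequality $\int|p'|\le\ell\int|p|$ bounds the supremum by 1.

**Lemma 4 (Bombieri's inequality [19], in Gaussian form).** *If $P$ and $Q$ are homogeneous holomorphic polynomials in independent standard complex Gaussians, then $\mathbb E|PQ|^2\ge\mathbb E|P|^2\,\mathbb E|Q|^2$.*

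The next lemma extends information about $\Delta$ from a small neighborhood of the origin to large imaginary arguments.

**Lemma 5.** *Under the hypothesis of Lemma 1, put*
$$h(y)=\ln|\det(I+iyH)|-\ln|\det(I+iyH')|.$$
*For all $y>0$ and $\theta\ge1$,*
$$|h(y)|\le C\big(\theta^2y^2L^{-3}+\min\{r,y\}\,e^{-\theta}\big),$$
*where $r=\infty$ if there is no rank bound.*

**Proof.** Let $B=L/100$ and $|\alpha|+t|\beta|\le B$. The part of (3) of degree $l$ has modulus at most $B^l/l!$. Hence
$$|\Delta-\Delta'|\le2L^{-L}\sum_{l\le L}B^l+2\sum_{l>L}\frac{B^l}{l!}\le4\cdot100^{-L}+(e/100)^L\le e^{-3L}.\tag{4}$$

*Easy ranges.* The function $\det(I+vH)-\det(I+vH')$ vanishes to second order at $v=0$. By (4) it is at most $e^{-3L}$ on $|v|\le1$. Both determinants have modulus at least 1 at $v=iy$. The Schwarz lemma therefore gives $|h(y)|\le y^2e^{-3L}$ for $y\le1$, which suffices.

Let $y>1$ and set $u=800(1+t)\theta^2y^2/L^3$. We always have $|h(y)|\le(1+t)y$, so we may assume $u\le y$.

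*A curve free of zeros.* Put $\zeta_0=\sqrt{u/(u^2+y^2)}$ and $\kappa=\zeta_0y/u$. For $\mathrm{Re}\,\zeta>0$ define
$$X(\zeta)=\frac{\rho}{\zeta(\zeta-i\kappa)}+\frac{t\sigma}{\zeta(\zeta+i\kappa)},\qquad\text{so that}\quad X(\zeta_0)=uS+iyH.$$
The Hermitian part of $\zeta(I+X)$ is at least $\mathrm{Re}\,\zeta$. Thus $I+X$ has no eigenvalue in $(-\infty,0]$, and $\|(I+X)^{-1}\|\le|\zeta|/\mathrm{Re}\,\zeta$. With the principal logarithm,
$$f(\zeta)=\mathrm{Tr}\log(I+X(\zeta))-\mathrm{Tr}\log(I+X'(\zeta))$$
is holomorphic on the right half-plane.

*Far from the imaginary axis.* Let $\mathrm{Re}\,\zeta\ge\zeta_1:=\sqrt{(1+t)/B}$. Both coefficients $1/[\zeta(\zeta\mp i\kappa)]$ have modulus at most $1/(|\zeta|\,\mathrm{Re}\,\zeta)$, so (4) applies. Moreover,
$$|\det(I+X')|^{-1}=|\det(I-X'(I+X')^{-1})|\le e^{\|X'\|_1\|(I+X')^{-1}\|}\le e^B.$$
Hence $|e^f-1|\le e^{-2L}$. Since $f\to0$ as $\zeta\to+\infty$, continuity gives $|f|\le e^{-L}$ on this half-plane.

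*Closer to the axis.* Let $\mathrm{Re}\,\zeta\ge\zeta_0/2$. Both $|\zeta|$ and $|\zeta\mp i\kappa|$ are at least $\zeta_0/2$, and one of them is at least $\kappa/2$. Therefore $\|X\|_1\le4(1+t)/(\zeta_0\kappa)\le8(1+t)y$.

Each eigenvalue $\chi$ of $X$ satisfies $|\arg(1+\chi)|\le\pi\min\{1,|\chi|\}$. At most $2r$ eigenvalues are nonzero, and $\sum|\chi|\le\|X\|_1$. It follows that
$$|\mathrm{Im}f|\le\pi K/4,\qquad K=16\min\{r,4(1+t)y\}.$$

*Interpolation.* The function $G=\tanh(f/K)$ is bounded by 1 on $\mathrm{Re}\,\zeta\ge\zeta_0/2$, and by $e^{-L}$ on $\mathrm{Re}\,\zeta\ge\zeta_1$. We have $\zeta_0^2\ge u/(2y^2)=(2\theta\zeta_1/L)^2$. The three-lines theorem gives
$$|G(\zeta_0)|\le\exp\big(-L\min\{1,\zeta_0/2\zeta_1\}\big)\le e^{-\min\{\theta,L\}}.$$
Since $\tanh$ is injective on $|\mathrm{Im}\,z|\le\pi/4$, we get $|f(\zeta_0)|\le2K(e^{-\theta}+e^{-L})$. The last term satisfies $Ke^{-L}\le Cy^2/L^3$.

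Finally,
$$\partial_u\ln|\det(I+uS+iyH)|=\mathrm{Re}\,\mathrm{Tr}[S(I+uS+iyH)^{-1}]$$
has modulus at most $1+t$. Thus $|h(y)-\mathrm{Re}f(\zeta_0)|\le2(1+t)u$, which completes the proof. ∎

### 2. Proof of Lemma 1 (stability)

From $|x|=\pi^{-1}\int_0^\infty\ln(1+y^2x^2)\,y^{-2}dy$ we obtain
$$E_t-E_t'=\frac1\pi\int_0^\infty h(y)\,\frac{dy}{y^2}.$$
Let $Y=\sqrt{rL^3}$. For $y\le Y$, Lemma 5 with $\theta=(Y/y)^{1/4}$ and $e^{-\theta}\le C\theta^{-6}$ gives $|h(y)|\le Cr(y/Y)^{3/2}$. For $y>Y$, the bound $|h'(y)|\le2r/y$ gives $|h(y)|\le Cr+2r\ln(y/Y)$. The integral is therefore at most $Cr/Y$ in modulus, as claimed.

Without a rank bound, take $\theta=(L^3/y)^{1/4}$ for $y\le L^3$, and use $|h(y)|\le(1+t)y$ otherwise. This gives
$$|h(y)|\le C(y/L)^{3/2}\qquad(y>0).\tag{5}$$
Let $\psi(x)=\pi^{-1}\int_0^1\ln(1+y^2x^2)\,y^{-2}dy$. The function $\mathrm{erf}(x)-\psi(x)/x$ vanishes at $0$ and at $\infty$.

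The dilates of $\ln(1+x^2)/x$ span a dense subspace of $C_0(0,\infty)$. Indeed, the Mellin transform
$$\int_0^\infty\frac{\ln(1+x^2)}{x}\,x^{is}\,\frac{dx}x=\frac{\pi}{(1-is)\cosh(\pi s/2)}$$
has no real zero, so a finite measure annihilating all dilates is zero. Hence there are finitely many $c_j,y_j$, depending only on $\delta$ and $t$, with
$$\Big|x\,\mathrm{erf}(x)-\psi(x)-\sum_jc_j\ln(1+y_j^2x^2)\Big|\le\frac{\delta|x|}{1+t}.$$
Apply this to the eigenvalues of $H/w$ and $H'/w$, and multiply by $w/2$. The approximation errors total at most $\delta$. The remaining difference is
$$\frac w\pi\int_0^1h(y/w)\,\frac{dy}{y^2}+w\sum_jc_jh(y_j/w),$$
which is at most $C_\delta(wL^3)^{-1/2}$ in modulus by (5). ∎

### 3. Proof of Lemma 2 (hard pairs)

*Two lists with equal moments.* Let $M=\lfloor r/4\rfloor$. Fix a smooth, even, compactly supported $\chi$ that equals 1 on $[-2,2]$, and put $V(\theta)=(2\pi)^{-1}\sum_j\chi(j/L)e^{ij\theta}$. Poisson summation gives $|V''(\theta)|\le CL^3(1+L|\theta|)^{-4}$ on $[-\pi,\pi]$. For $0<\delta\le1$ let
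$$K(\theta)=V(\theta-\delta/L)+V(\theta+\delta/L)-2V(\theta).$$
Then
$$\int|K(\theta)|\,|\theta|^j\,d\theta\le C\delta^2L^{-j}\qquad(j=0,1,2).\tag{6}$$
For trigonometric polynomials $p$ of degree at most $2L$,
$$\int pK=p(\delta/L)+p(-\delta/L)-2p(0).\tag{7}$$

Write $K=K_+-K_-$ for the positive and negative parts. Set $W_0=MK_-+w_0$ and $W_1=MK_++w_0$. These have the same integral, and we choose $w_0\in[2L,2L+1]$ to make it an integer $J$. By (6), $J\le C(\delta^2M+L)$. Lemma 3 gives $J$ nodes for each $W_b$, exact to degree $2L$.

List 0 consists of the nodes of $W_0$ and $M$ copies of each of $\pm\delta/L$. List 1 consists of the nodes of $W_1$ and $2M$ zeros. Replace each entry $\theta$ by $u=\sin\theta$.

By (7), the lists have equal power sums up to degree $2L$. By (6), their common second power sum is at most $C(M/L^2+L)\le C_1L$.

By Jackson's theorem, $|\sin\theta|$ is uniformly within $C/L$ of a trigonometric polynomial of degree $2L$. Each set of nodes therefore integrates it with error at most $CJ/L$. Using (6) again,
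$$\sum_{\text{list }0}|u|-\sum_{\text{list }1}|u|\ge\frac{\delta M-C(\delta^2M+L)}L.$$
Fix a small constant $\delta$. When $M/L$ exceeds a suitable constant, the right side is at least $cM/L$, and $J\le M$.

*The states.* Let $\alpha=(24M)^{-1/2}$ and $\beta=(8C_1L)^{-1/2}$. For each entry $u$ of list $b$, give $\rho_b$ and $\sigma_b$ the diagonal entries
$$p=(\alpha+\beta u)^2,\qquad q=(\alpha-\beta u)^2/t.$$
The sums $\sum p$ and $\sum q$ are at most $1/2$ and do not depend on $b$. Spread the remaining weight of $\rho_b$ uniformly over $M$ new basis vectors, and that of $\sigma_b$ over $M$ others.

The ranks are at most $4M$, the dimension is at most $5M$, and all eigenvalues are at most $C/L$. The moments agree because $p^iq^j$ has degree $2(i+j)$ in $u$. Since $p-tq=4\alpha\beta u$,
$$E_t(\rho_b\|\sigma_b)=2\alpha\beta\sum(u+|u|)+1-\sum p.$$
The two values differ by at least $2\alpha\beta\,cM/L\ge c'\sqrt{r/L^3}$. ∎

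### 4. Proof of Theorem 2 (commuting permutations)

Write $\mathrm{tr}$ for the normalized trace and $\|O\|_2^2=\mathrm{tr}\,O^\dagger O$. The permutation $\gamma=\pi^{-1}\tau^{-1}\pi\tau$ is not the identity, so $0\le\mathrm{tr}\,\gamma\le1/2$ on any nonempty set of sites.

*Form (a).* Here $F_x=\prod_if_i$, where $f_i(\pi)=\mathrm{Tr}(\phi_i\pi)$ and $\phi_i$ is the normalized factor of $M_x$ on group $i$. Purify $\phi_i$ to a unit vector $\psi$. For suitable phases $z_\pi,z_\tau$,
$$\|(\pi-z_\pi)\psi\|^2=2-2|f_i(\pi)|,\qquad\|(\tau-z_\tau)\psi\|^2=2-2|f_i(\tau)|.$$
Both $\pi\tau\psi$ and $\tau\pi\psi$ lie within $\|(\pi-z_\pi)\psi\|+\|(\tau-z_\tau)\psi\|$ of $z_\pi z_\tau\psi$. With $Q_i=(\pi\tau-\tau\pi)^\dagger(\pi\tau-\tau\pi)$ on group $i$, this gives
$$\mathrm{Tr}(\phi_iQ_i)\le16\big(2-|f_i(\pi)|-|f_i(\tau)|\big).$$
Consequently
$$|f_i(\pi)f_i(\tau)|\le\tfrac12\big(|f_i(\pi)|+|f_i(\tau)|\big)\le\mathrm{Tr}[\phi_i(I-Q_i/32)].$$
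Multiply over $i$, average over $q$, and use $\sum_xM_x=I$. The result is at most $\prod_i\mathrm{tr}(I-Q_i/32)$. Since $\mathrm{tr}\,Q_i=2-2\,\mathrm{tr}\,\gamma\ge1$, this is at most $(31/32)^m$.

*Form (b): reduction to one ball.* Put $A=U\pi U^\dagger$ and $B=U\tau U^\dagger$. Conjugation by these operators or their inverses spreads supports by distance at most 2. Let $\mathcal B_i(j)$ be the ball of radius $j$ about the $i$th of the $m$ centers.

The projector $\Pi=U(I\otimes|0\rangle\langle0|)U^\dagger$ commutes with $A$ and $B$. It acts only within distance 1 of an ancilla, hence trivially on every $\mathcal B_i(5)$. For an outcome string $x$,
$$q_x=d^{-k}\langle x|\Pi|x\rangle,\qquad F_x(\pi)=\langle\phi_x|A|\phi_x\rangle,\qquad\phi_x=\Pi|x\rangle/\|\Pi|x\rangle\|.$$
On the balls $\mathcal B_i(5)$, the bits of $x$ are therefore uniform and independent under $q$, and $\phi_x$ equals $|x\rangle$ there.

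Let $P_{i,x}$ project onto the value of $x$ on $\mathcal B_i(3)$. These projectors fix $\phi_x$, and the operators $A^\dagger P_{i,x}A$ have disjoint supports in the balls $\mathcal B_i(5)$. Hence
$$|F_x(\pi)|^2\le\Big\|\prod_iP_{i,x}\,A\phi_x\Big\|^2=\prod_ia_i(x),\qquad a_i(x)=\langle x|A^\dagger P_{i,x}A|x\rangle.$$
Define $b_i$ in the same way from $B$. Both depend only on the bits in $\mathcal B_i(5)$. By independence,
$$\sum_xq_x|F_x(\pi)F_x(\tau)|\le\prod_i\tfrac12(\mathbb Ea_i+\mathbb Eb_i).\tag{8}$$

Fix $i$, and let $\mathcal D$ be dephasing in the computational basis on $\mathcal B_i(3)$. It is the orthogonal projection onto the algebra of operators that commute with every Pauli $Z$ in that ball. Direct evaluation gives
$$\mathbb Ea_i=\|\mathcal DA\|_2^2=1-e_A^2,\qquad e_A=\|A-\mathcal DA\|_2,$$
and likewise for $B$. By (8), it remains to show that $e_A^2+e_B^2\ge1/96$.

*Form (b): the estimate on one ball.* Let $P$ be a Hermitian Pauli operator on $\mathcal B_i(1)$, and put $G_A=\mathcal D(APA^\dagger P)$. Since $APA^\dagger P$ is supported in $\mathcal B_i(3)$, the operator $G_A$ is a diagonal contraction supported there. It therefore commutes with the whole range of $\mathcal D$.

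The operator $(\mathcal DA)P(\mathcal DA)^\dagger P$ lies in the range of $\mathcal D$ and is within $2e_A$ of $APA^\dagger P$. Define $G_B$ in the same way. We obtain
$$\|APA^\dagger-G_AP\|_2\le2e_A,\qquad\|AG_B-G_BA\|_2\le2e_A,$$
and the same with $A$ and $B$ exchanged. In the sequence
$$ABPB^\dagger A^\dagger,\quad AG_BPA^\dagger,\quad G_BAPA^\dagger,\quad G_BG_AP,$$
consecutive terms differ by at most $2e_B$, $2e_A$ and $2e_A$. Exchange $A$ and $B$, and use $G_AG_B=G_BG_A$. For $\Gamma=A^\dagger B^\dagger AB=U\gamma U^\dagger$, this yields
$$\|\Gamma-P\Gamma P\|_2=\|ABPB^\dagger A^\dagger-BAPA^\dagger B^\dagger\|_2\le6(e_A+e_B).$$

Averaging over $P$ puts $\Gamma$ within $6(e_A+e_B)$ of an operator that acts trivially on $\mathcal B_i(1)$. Conjugating back by $U^\dagger$ puts $\gamma$ equally close to an operator that acts trivially on the center site.

But $\gamma$ is a tensor product over the sites. Its distance from all such operators is $\sqrt{1-(\mathrm{tr}\,\gamma_{\rm site})^2}\ge\sqrt3/2$. Hence $72(e_A^2+e_B^2)\ge3/4$, as required. ∎

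### 5. Proof of Theorem 1 (copy complexity)

*Upper bound.* Run Algorithm 1 with $L=\lceil C(r/\varepsilon^2)^{1/3}\rceil$. By Hoeffding's inequality, all $\hat\mu_{ij}$ are within $L^{-L}$ of their means with probability at least $2/3$. The true pair is then feasible, and Lemma 1 bounds the error by $\varepsilon$. The copy count is $L^{2L+O(1)}$. Since $r^{1/3}\le(r/\varepsilon^2)^{1/3}\le r$, we have $L\ln L=\Theta(\Lambda)$.

*Lower bound: the instances.* Apply Lemma 2 with $L=\lfloor c_1(r/\varepsilon^2)^{1/3}\rfloor$. Choose $c_1$ so small that $CL\le r$ and $c\sqrt{r/L^3}>2\varepsilon$. Then choose $\varepsilon_0$ so small that $L^3\ge r$ and $L$ is large. The eigenvalue bound $\lambda=C/L$ then satisfies
$$\lambda\le1/4,\qquad\xi:=L\lambda^{L/2}\le L^{-L/3}.$$
Embed pair $b$ in $\mathbb C^d$ using Haar-random orthonormal vectors $v_l$. The two transcript distributions of a correct estimator must be at total variation distance at least $1/3$.

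*Decoupling the rounds.* Generate the $v_l$ by Gram–Schmidt from independent Haar vectors $\psi_l$. Then $\mathbb E(1-|\langle v_l|\psi_l\rangle|^2)\le2r/d$. Replacing $v_l$ by $\psi_l$ changes each transcript distribution by at most $2N\sqrt{2r/d}$.

Let $g_l$ be independent complex Gaussian vectors with covariance $I/d$. We have
$$\mathbb E(gg^\dagger)^{\otimes j}=d^{-j}\sum_{\pi\in S_j}\pi=\prod_{i<j}(1+i/d)\;\mathbb E(\psi\psi^\dagger)^{\otimes j}.$$
Expand every copy as a mixture over $l$. Term by term, the probability of a transcript is at least $e^{-N^2/d}$ times the same expression with $g_l$ in place of $\psi_l$.

In that expression, each round contributes a sum of squared moduli of homogeneous polynomials in the $g_l$. By Lemma 4, the expectation of the product is at least the product of the expectations. The Gaussian average of the input to a round with $k$ copies is
$$\Phi_b=d^{-k}\sum_{\pi\in S_k}p_b(\pi)\,\pi,\qquad p_b(\pi)=\prod_{\text{cycles of }\pi}\mathrm{Tr}\rho_b^i\sigma_b^j,$$
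where $i$ and $j$ count the copies of $\rho$ and $\sigma$ in the cycle.

Since $\mathrm{Tr}\,\Phi_b\ge1$, each transcript is at least $e^{-N^2/d}$ times as likely as in the experiment where every round independently receives $\Phi_b/\mathrm{Tr}\,\Phi_b$. The two experiments are therefore within total variation $N^2/d$.

*One round.* We have $\mathrm{Tr}(M_x\Phi_b)=q_x\ell_b(x)$, where $\ell_b(x)=\sum_\pi p_b(\pi)F_x(\pi)$. Let $\vartheta_x^2$ be the largest value of $|F_x(\pi)F_x(\tau)|$ over noncommuting pairs, or zero if there are none. Theorem 2 and Cauchy–Schwarz give
$$\sum_xq_x\vartheta_x\le k!\,e^{-m/384}.\tag{9}$$

The permutations with $|F_x(\pi)|>\vartheta_x$ commute, so they generate an abelian group. Let $\mathcal A_O$ be its restriction to an orbit $O$, and put $\mathcal A=\prod_O\mathcal A_O$. This is an abelian group containing all those permutations. Restricting the sum $\ell_b$ to $\mathcal A$ gives a quantity $\tilde\ell_b$ with $|\ell_b-\tilde\ell_b|\le k!\,\vartheta_x$.

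On $\mathcal A$, the normalized positive-definite function $F_x$ is a convex combination of characters $\chi$. Thus $\tilde\ell_b$ is the same convex combination of the products
$$\prod_Os_b(O,\chi),\qquad s_b(O,\chi)=\sum_{\pi\in\mathcal A_O}p_b(\pi)\chi(\pi).$$
These factors are real, because $p_b(\pi)=p_b(\pi^{-1})$.

Let $j=|O|$. A transitive abelian permutation group acts regularly. So $\mathcal A_O$ has exactly $j$ elements, and its nonidentity elements have no fixed point in $O$. They therefore satisfy $0\le p_b(\pi)\le\lambda^{j/2}$, which gives $s_b\ge1/2$.

If $j\le L$, the moments agree and $s_0=s_1$. If $j>L$, then $|s_0-s_1|\le j\lambda^{j/2}\le\xi$. There are at most $k$ orbits. When $4k\xi\le1$, we conclude that
$$|\tilde\ell_0-\tilde\ell_1|\le\big((1+2\xi)^k-1\big)\tilde\ell_0\le4k\xi\,\tilde\ell_0,$$
and hence $|\ell_0-\ell_1|\le4k\xi\,\ell_0+3k!\,\vartheta_x$.

The normalized outcome distributions are at distance at most $\sum_xq_x|\ell_0-\ell_1|/\mathrm{Tr}\,\Phi_0$. By (9), this distance is at most
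$$4k\xi+3(k!)^2e^{-m/384}.$$
The bound is trivial if $4k\xi>1$, and it also covers rounds with fewer copies.

*All rounds.* The last bound holds after every history, and there are at most $N$ rounds. Therefore
$$\tfrac13\le4N\sqrt{2r/d}+2N^2/d+N\big(4k\xi+3(k!)^2e^{-m/384}\big).$$
We may assume $k\le N$. Also $m\le n$ and $r\le\sqrt d$. For $m\ge2000k\ln(2k)$ we have $(k!)^2e^{-m/384}\le e^{-m/700}$. It follows that
$$N^2\ge c\min\{L^{L/3},e^{m/700}\}.$$
Since $L$ and $m$ may be taken larger than any fixed constant, this proves (ii). ∎

### 6. Proof of Theorem 3 (invariant measurements)

*Stage 1: moving the permutation action to one site.* Encode $g\in S_k$ as its permutation matrix on $k^2$ qubits. For $1\le i\le n$, prepare a link state $(k!)^{-1/2}\sum_{g_i}|g_i\rangle|g_i\rangle$, with its first half at site $i$ and its second half at site $i+1$. The second half of link $n$ stays at site $n$ and is the output register.

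All sites now do the following in parallel.

1. Site $i\ge2$ measures $h_i=g_{i-1}^{-1}g_i$ projectively.
2. Site $i$ applies $g_i^{-1}$ to its data, controlled on link $i$, and measures the data. Call the outcome $x_i$.
3. It measures its halves of links $i-1$ and $i$, except the output register, in the Pauli $X$ basis. Call the outcomes $u_i,v_i\in\mathbb F_2^{k\times k}$.

Set $h_1=I$ and $u_1=0$. Given the outcomes, $g=g_n$ determines every $g_i$, through $g_i^{-1}=h_{i+1}\cdots h_n\,g^{-1}$. Step 3 contributes the phase $(-1)^{\langle z_n,g\rangle}$, where $\langle z,g\rangle=\mathrm{Tr}(z^{\mathsf T}g)\bmod2$ and
$$z_0=0,\qquad z_i=(z_{i-1}+u_i)h_i+v_i.\tag{10}$$
The Kraus operator from the data to the output register is therefore $Z^{z_n}K$, with
$$K\propto\sum_g|g\rangle\langle\tilde x|\,g^{-1}$$
for a basis string $\tilde x$ determined by the outcomes.

Let $R_\pi|g\rangle=|\pi g\rangle$, which permutes the $k$ rows of the output register. Substituting $g\mapsto\pi g$ gives $K\pi=R_\pi K$. Summing over outcomes,
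$$\sum K^\dagger R_\pi K=\sum K^\dagger K\,\pi=\pi.\tag{11}$$
So, apart from the Pauli error $Z^{z_n}$, the rows reproduce every permutation statistic of the input. This stage uses $\mathrm{poly}(k)$ gates and ancillas per site.

The permutation algebra of the copies is a direct summand of $\mathbb C[S_k]$. The desired POVM therefore lifts to $\mathbb C[S_k]$, and by (11) it may be measured on the rows. Approximate that measurement within $\delta$ by a Clifford$+T$ circuit with $s'$ gates on $q\ge k^2$ qubits.

The numbers $q$ and $s'$ are bounded in terms of $k$, $\delta$ and the number of outcomes. In the second case of the theorem, run the given gates on the rows. The Solovay–Kitaev theorem then makes $q$ and $s'$ polynomial.

*Stage 2: computing without learning the error.* Site $n$ does not know $z_n$. We maintain the following description of the Pauli error on its register.

There are a finite set $\Omega$, a point $o\in\Omega$, a fixed map $P$ from $\Omega$ to Pauli operators, and a fixed walk $i_0=n,i_1,\dots,i_J$ whose consecutive sites are equal or adjacent. Site $i_j$ knows a bijection $f_j$ of $\Omega$ from its own outcomes. The error is $P(\omega^*)$, where $\omega^*=f_J\cdots f_1(o)$.

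Initially this holds with $\Omega=\mathbb F_2^{k\times k}$. Walk to site 1 using identity maps, and return using the maps (10).

A Clifford gate on the register changes only the map $P$. A $T$ gate turns the error into the Clifford operator $C(\omega^*)$, where $C(\omega)=TP(\omega)T^\dagger$. We restore a Pauli error by teleportation, following [16].

A *pipe* consists of $q$ Bell pairs. For every $\omega\in\Omega$ and $1\le j\le J+1$, lay a pipe $(j,\omega)$ from $i_{j-1}$ to $i_j$, where $i_{J+1}=i_J$. Site $n$ performs a Bell measurement on its register and the entrance of $(1,o)$. For every $\omega$ and $j\le J$, site $i_j$ performs a Bell measurement on the exit of $(j,\omega)$ and the entrance of $(j+1,f_j(\omega))$.

The state arrives at the exit of $(J+1,\omega^*)$ with error $QC(\omega^*)$, where $Q$ is the product of the teleportation Paulis along its path. Site $i_J$ applies $C(\omega)^{-1}$ to the exit of $(J+1,\omega)$ for every $\omega$. The error becomes $C(\omega^*)^{-1}QC(\omega^*)$, which is a Pauli operator. A second family of pipes, joined by the maps $f_j^{-1}$ along the reversed walk, returns the state to a fixed register at site $n$.

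The new error has a description of the same kind on $\Omega\times\mathcal P_q$, where $\mathcal P_q$ is the Pauli group modulo phases.

- A forward step maps $(\omega,Q)$ to $(f_j(\omega),Q_{j,\omega}Q)$, where $Q_{j,\omega}$ is the local Bell outcome.
- The turning step maps $(\omega,Q)$ to $(\omega,C(\omega)^{-1}QC(\omega))$.
- Backward steps use $f_j^{-1}$ in place of $f_j$, and the initial Bell measurement of each journey uses the identity.

Each step is a bijection known to one site. Thus each $T$ gate multiplies $|\Omega|$ by $4^q$ and, up to an additive constant, at most doubles the number of visits to any site. Every site touches $2^{O(qs')}$ pipes in total, independently of $n$.

The final Pauli error only flips bits of the final measurement. It is computed and corrected in post-processing.

*Depth.* Prepare all links and pipes at the start. Every later operation acts within one site and depends only on that site's earlier outcomes. The sites can therefore act simultaneously, and all measurements can be deferred to the end.

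Store each bijection as a permutation matrix. Each entry of a new matrix is either fixed or computed from one old entry and an equality test on $2q$ outcome bits. Routing qubits by a stored permutation matrix takes two reversible matrix–vector products over $\mathbb F_2$: one writes the permuted string and the other erases the original.

With binary trees for copying and addition, these operations have depth logarithmic in the size of the site, which is $O(qs')$. The Bell measurements for one $T$ gate run in parallel, and each $C(\omega)$ is a product of one-qubit gates. Stage 2 therefore has depth $O(qs'^2)$ and uses $2^{O(qs')}$ ancillas per site. ∎

### 7. Proofs of the corollaries

*Corollary 1.* In each family, $k\le N$ is bounded. Also $m\to\infty$, by (2) for circuits and because $m=n$ for LOCC. Theorem 1 gives the first claim.

By (1), an estimator of $E_t^{(\eta)}$ estimates $E_t$ within $2\varepsilon$ at rank $r=\lfloor2\varepsilon/w\rfloor$. This gives the second lower bound. For the matching upper bound, run Algorithm 1 without the rank constraint, with $L=\lceil C_\varepsilon w^{-1/3}\rceil$, and output the regularized divergence. Lemma 1 with $\delta=\varepsilon/2$ bounds the error. ∎

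*Corollary 2.* Lowe and Tan [6, Sec. 1.1] estimate any function of a rank-$r$ pair that is invariant under isometries and Lipschitz in trace norm from $O(r^2/\varepsilon^2)$ copies. The divergence is such a function. Run their estimator with error $\varepsilon/2$ and success probability $0.9$, round its output to a finite grid, and average its POVM over $V^{\otimes N}$ for Haar-random $V$. By Schur–Weyl duality, Theorem 3 applies.

For $E_t^{(\eta)}$, the Fourier representation in [3] reduces the task to polynomially many Hadamard tests of $e^{iHy}$. The times $y$ and the inverse accuracies are polynomial in $1/\eta$ and $1/\varepsilon$. Density-matrix exponentiation implements the controlled evolution within $\delta$ using $O(1+y^2/\delta)$ copies and controlled partial swaps [20,21]. Each partial swap consists of two controlled swaps and gates on control qubits, so the second part of Theorem 3 applies. ∎

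*Corollary 3.* By Theorem 1(ii), some round must fail to be $m_0$-split, for a constant $m_0$ depending on $r$, $\varepsilon$ and $N$. Equation (2) gives both lower bounds.

For the upper bound, divide the chain into blocks of length $\ell=\Theta(n/a)$, and apply Theorem 3 to the first estimator of Corollary 2 with each block as one site. Its proof does not use the local dimension of the data. Creating a link across a block takes depth $O(\ell)$. So does the controlled permutation of the block's data, by moving each control qubit along the block and back. For a suitable constant in $\ell$, the total number of ancillas is at most $a$. ∎
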